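# A Greedy Proof of the $\Theta(\sqrt n)$ Integrality Gap for Disjoint Paths in Undirected and Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chekuri, Khanna, and Shepherd proved that the multicommodity flow relaxation of the maximum edge-disjoint path problem has integrality gap $\Theta(\sqrt n)$ in undirected graphs and directed acyclic graphs on $n$ nodes. We give a short proof in which one argument covers both classes, with arbitrary non-negative weights and integer capacities. The best of $n+1$ greedy routings is shown to be within a factor $2\sqrt{5n}$ of the fractional optimum. The upper bound uses only Menger's theorem and the submodularity of cuts, and the algorithm never solves the relaxation.

**Key words and phrases:** edge-disjoint paths, integrality gap, greedy algorithm, minimum cuts, undirected graphs, directed acyclic graphs

## 1 Introduction

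The input to the *capacitated edge-disjoint path problem* (capacitated EDP) is a graph $G$ on $n$ nodes with integer edge capacities $c(e)$, together with pairs $s_1t_1,\ldots,s_kt_k$ of weights $w_1,\ldots,w_k\ge 0$. A set $S$ of pairs is *routable* if one can choose an $s_i$–$t_i$ path for each $i\in S$ so that every edge $e$ lies on at most $c(e)$ chosen paths. The goal is a routable set of largest weight $w(S)$. The multicommodity flow relaxation lets each pair spread up to one unit of flow over many paths. Its *integrality gap* is the worst ratio of the fractional optimum to the integral one.

Garg, Vazirani, and Yannakakis [8] found planar instances with gap $\Omega(\sqrt n)$. Chekuri, Khanna, and Shepherd [3] proved the matching upper bound for undirected graphs and for directed acyclic graphs (DAGs). They follow a plan of Chekuri and Khanna [2]: short flow paths are handled greedily, as in [9, 10], and long flow paths must crowd through some node $v$. The difficulty lies in recovering a constant fraction of the flow through $v$.

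For undirected graphs, [3] does this by clustering the terminals along a spanning tree, matching the clusters, rerouting the flow so that chosen representatives send almost a full unit each, and then rounding. For DAGs it uses a separate procedure of repeated augmentation. The details are given for unit weights. Nguyen [13] obtained $O(\sqrt n)$-approximations for both classes by treating the routing problem through $v$ with flow and matching algorithms. (We have not been able to consult the full text of [13].) Later papers [5, 6, 7] use the undirected rounding step of [3] as a black box.

We prove the theorem of [3] in the following explicit form.

**Theorem 1.1.** *For weighted capacitated EDP in undirected graphs and in DAGs, the multicommodity flow relaxation has integrality gap $\Theta(\sqrt n)$. On every such instance, a routing of weight at least $\mathrm{OPT}/(2\sqrt{5n})$ can be found in polynomial time, where $\mathrm{OPT}$ is the fractional optimum.*

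The bound in [3] for unsplittable flow, when no demand exceeds the smallest capacity, is deduced from this theorem by a general reduction [10, 4]. That deduction is unchanged and we do not repeat it.

We keep the division into short and long paths, and replace both rounding procedures with one rule: *scan the pairs from heaviest to lightest, and accept a pair if its two ends and all previously accepted ends have edge-disjoint paths to $v$.* When $q$ pairs have been accepted, some $4q$ edges meet every path through $v$ of every pair rejected so far. These edges bound the rejected flow, so the fractional solution never has to be modified, and weights need no separate treatment.

The ingredients are familiar. The rule is the usual greedy algorithm for matroid parity, and the summation by parts in Lemma 3.1 comes from the classical comparison of greedy with the integral optimum [11]. Splitting a DAG at $v$ is from [2, 3], and solving the problem through $v$ directly is the approach of [13]. The uncrossing in Lemma 2.1 is standard. Related extremal cuts appear in Marx's work on important separators [12], and cuts one larger than the minimum are studied in [1]. What we believe to be new is the small blocking set extracted from these cuts, and its use in comparing greedy with a *fractional* routing.

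Section 2 fixes notation and constructs the blocking set. Section 3 proves Theorem 1.1.

## 2 Preliminaries

Paths are simple. In a directed graph, "edge" means arc and paths are directed. We number the pairs so that $w_1\ge\cdots\ge w_k$, and set $w_{k+1}=0$. For $S\subseteq\{1,\ldots,k\}$, write $S_j=S\cap\{1,\ldots,j\}$.

**Multicommodity flow LP formulation:** Let $\mathcal P_i$ be the set of $s_i$–$t_i$ paths, and let $\mathcal P$ be the disjoint union of these sets, so that pairs may repeat. The relaxation is

$$
\begin{aligned}
\max\ \sum_{i=1}^k w_i&\sum_{P\in\mathcal P_i}f(P) &&\text{subject to}\\
\sum_{P\in\mathcal P_i}f(P)&\le 1 &&\text{for each pair } i,\\
\sum_{P\ni e}f(P)&\le c(e) &&\text{for each edge } e,\\
f(P)&\ge 0 &&\text{for each } P\in\mathcal P.
\end{aligned}
$$

No edge can carry more than $k$ units. Replacing each edge $e$ by $\min\{c(e),k\}$ parallel unit edges therefore changes neither the fractional optimum, nor the routable sets, nor $n$. From now on $G$ is a multigraph with unit capacities.

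For the analysis, fix an optimal solution $f$. The value of a family $\mathcal Q\subseteq\mathcal P$ is

$$
\operatorname{val}(\mathcal Q)=\sum_{i=1}^k w_i\sum_{P\in\mathcal Q\cap\mathcal P_i}f(P),
$$

so that $\operatorname{val}(\mathcal P)=\mathrm{OPT}$.

### 2.1 Adding two terminals to a single-sink routing

For a node set $W$ in a directed or undirected multigraph, let $\delta(W)$ be the set of edges leaving $W$, and let $d(W)=|\delta(W)|$. We use two standard facts, valid in both settings [14]. *Menger's theorem* says that the largest number of edge-disjoint paths from a node $\sigma$ to another node $v$ is the minimum of $d(W)$ over sets $W$ with $\sigma\in W$ and $v\notin W$. *Submodularity* is the inequality

$$
d(W\cup W')+d(W\cap W')\le d(W)+d(W').
$$

Fix a node $v$. A list of nodes, with repetitions allowed, is *linked* if there are edge-disjoint paths to $v$, one from each entry. An entry equal to $v$ uses the trivial path. Every sublist of a linked list is linked.

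**Lemma 2.1.** *Let $X$ be a linked list of $r$ nodes in a directed or undirected multigraph $H$. There is a set $C$ of at most $2r$ edges such that, for all nodes $s$ and $t$, if $(s,t)$ is linked in $H-C$, then $(X,s,t)$ is linked in $H$.*

*Proof.* Add a new node $\sigma$ with one edge from $\sigma$ to each entry of $X$, and take $\delta$ and $d$ in this enlarged graph. A *cut* is a node set $W$ containing $\sigma$ but not $v$, and its *size* is $d(W)$. Since $X$ is linked, every cut has size at least $r$. The cut $\{\sigma\}$ has size exactly $r$.

Let $U$ be an inclusion-maximal cut of size $r$. Let $W_1,\ldots,W_p$ be the inclusion-maximal sets among the cuts of size at most $r+1$. For every cut $W$,

$$
d(W\cup U)\le d(W)+r-d(W\cap U)\le d(W).
$$

By maximality, $U$ contains every cut of size $r$, and every $W_j$ contains $U$. For $i\ne j$, maximality also gives $d(W_i\cup W_j)\ge r+2$. Hence $d(W_i\cap W_j)\le r$ by submodularity, and so $W_i\cap W_j=U$.

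Let $a_j$ be the number of edges from $U$ to $W_j\setminus U$. The sets $W_j\setminus U$ are disjoint, so $\sum_j a_j\le r$. Exactly $r-a_j$ edges of $\delta(U)$ leave $W_j$, so at most $a_j+1$ other edges leave $W_j$.

Delete $\delta(U)$, and for each $j$ delete at most $a_j$ of these other edges so that at most one remains. This deletes at most $r+\sum_j a_j\le 2r$ edges. Let $C$ consist of those that belong to $H$. Then

$$
\text{in } H-C,\ \text{no edge leaves } U \text{ and at most one edge leaves each } W_j. \tag{1}
$$

Suppose that $(X,s,t)$ is not linked in $H$. If we add two more edges $\sigma s$ and $\sigma t$, there are then fewer than $r+2$ edge-disjoint $\sigma$–$v$ paths. By Menger's theorem, some cut $W$ satisfies

$$
d(W)+[s\notin W]+[t\notin W]\le r+1,
$$

where the brackets are $0/1$ indicators counting the two new edges. If both $s$ and $t$ lie in $W$, then both lie in some $W_j$. Otherwise $d(W)=r$ and exactly one of them lies in $W$, and hence in $U$. In either case, (1) shows that $(s,t)$ is not linked in $H-C$. □

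## 3 Proof of Theorem 1.1

Each greedy routing is analyzed by finding a few edges that block the rejected pairs.

**Lemma 3.1.** *Let $\mathcal Q\subseteq\mathcal P$, $S\subseteq\{1,\ldots,k\}$, and $b\ge 0$. Suppose that for each $j$ there is a set $C_j$ of at most $b|S_j|$ edges that meets every path in $\mathcal Q\cap\mathcal P_i$ with $i\le j$ and $i\notin S$. Then $\operatorname{val}(\mathcal Q)\le (b+1)\,w(S)$.*

*Proof.* Let $y_i$ be the flow of pair $i$ on paths in $\mathcal Q$. Among the first $j$ pairs, those in $S$ send at most $|S_j|$ units on these paths, and the others send at most $|C_j|$ units. Thus $y_1+\cdots+y_j\le(b+1)|S_j|$, and

$$
\operatorname{val}(\mathcal Q)=\sum_{j=1}^k (w_j-w_{j+1})(y_1+\cdots+y_j)\le (b+1)\sum_{j=1}^k (w_j-w_{j+1})|S_j|=(b+1)\,w(S).\qquad\square
$$

Put $\ell=\sqrt{5n}$. A path is *short* if it has at most $\ell$ nodes, and *long* otherwise. Scan the pairs in order. Whenever the unused edges contain a short path for the current pair, accept the pair and route it on that path. Let $S$ be the accepted set, and let $C_j$ be the set of edges used for $S_j$. Then $|C_j|\le(\ell-1)|S_j|$, and $C_j$ meets every short path of a rejected pair $i\le j$. Lemma 3.1 gives

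$$
\operatorname{val}(\text{short paths})\le \ell\, w(S). \tag{2}
$$

For the long paths we use the next statement, which is proved in Sections 3.1 and 3.2. Let $\mathcal P^v$ be the set of paths in $\mathcal P$ that contain $v$.

**Proposition 3.2.** *If $G$ is undirected or a DAG, then for each node $v$ one can find in polynomial time a routing of weight at least $\operatorname{val}(\mathcal P^v)/5$.*

Let $A$ be the largest weight among the short-path routing and these $n$ routings. Each long path belongs to $\mathcal P^v$ for more than $\ell$ nodes $v$. Together with (2), this gives

$$
\mathrm{OPT}\le \operatorname{val}(\text{short paths})+\frac1\ell\sum_v \operatorname{val}(\mathcal P^v)\le \Bigl(\ell+\frac{5n}{\ell}\Bigr)A=2\sqrt{5n}\,A,
$$

which is the upper bound of Theorem 1.1.

### 3.1 Undirected graphs

Fix $v$ and put $H=G$. For a set $S$ of pairs, let $X(S)$ be the list of their $2|S|$ ends. We need two properties of $H$.

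* **(a)** Every path in $\mathcal P^v\cap\mathcal P_i$ splits at $v$ into two edge-disjoint paths of $H$, one from $s_i$ to $v$ and one from $t_i$ to $v$.
* **(b)** If $X(S)$ is linked in $H$, then $S$ is routable in $G$.

Property (a) holds because paths are simple. For (b), join the two paths of each pair at $v$ and shortcut the resulting walk.

Start with $S=\emptyset$. For $i=1,\ldots,k$, add $i$ to $S$ if $X(S\cup\{i\})$ is linked in $H$. Each test is one maximum flow computation, and (b) supplies a routing of the final set $S$.

For each $j$, apply Lemma 2.1 to $X(S_j)$ to obtain a set $C_j$ of at most $4|S_j|$ edges. Consider a rejected pair $i\le j$. The list $(X(S_{i-1}),s_i,t_i)$ is not linked, so neither is the list $(X(S_j),s_i,t_i)$ that contains it. By the choice of $C_j$, the list $(s_i,t_i)$ is not linked in $H-C_j$. By (a), every path in $\mathcal P^v\cap\mathcal P_i$ therefore meets $C_j$. Lemma 3.1 with $b=4$ gives $\operatorname{val}(\mathcal P^v)\le 5\,w(S)$.

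### 3.2 Directed acyclic graphs

Only the choice of $H$ changes. Fix a topological order $\preceq$. Keep only the pairs with $s_i\preceq v\preceq t_i$, since the others have no path through $v$. Form $H$ by keeping each arc $(x,y)$ with $y\preceq v$, reversing each arc $(x,y)$ with $v\preceq x$, and deleting the rest. We identify each arc of $H$ with the arc of $G$ it came from.

No arc of $H$ joins a node before $v$ to a node after $v$, in either direction. So the $s_i$–$v$ paths of $H$ are exactly those of $G$, and the $t_i$–$v$ paths of $H$ are exactly the reversed $v$–$t_i$ paths of $G$. Hence (a) and (b) hold, and the argument of Section 3.1 applies word for word. This proves Proposition 3.2. □

### 3.3 The lower bound

For completeness we give a version of the example of [8]. Let $n\ge 9$ and $k=\lfloor\sqrt n\rfloor-1$. Draw $k$ non-vertical lines, with no two parallel and no three concurrent. Take an axis-parallel rectangle that has all crossings in its interior and is tall enough that every line meets its left and right sides. Let $s_i$ and $t_i$ be these two points on line $i$. Any two pairs alternate around the boundary.

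Regard the drawing inside the rectangle as a plane graph. Split each crossing into two nodes joined by a short horizontal edge. Attach the two segments on the left to the left node, and the two on the right to the right node. The result is a plane graph with $k^2+k\le n$ nodes, in which terminals have degree one and all other nodes have degree three. Directing the edges from left to right makes it a DAG. Give all edges capacity one and all pairs weight one.

Sending half a unit along each line is feasible in both versions, so $\mathrm{OPT}\ge k/2$. By planarity, paths for two different pairs share a node. This node has degree three and each path uses two of its edges, so the paths share an edge. Thus only one pair can be routed. After padding with isolated nodes, we have $n$-node instances of both kinds with gap at least $(\lfloor\sqrt n\rfloor-1)/2$. This completes the proof of Theorem 1.1. □

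## 4 Conclusions

In undirected graphs and DAGs, the tight bound on the integrality gap follows from greedy selection and one lemma on cuts of size at most one above the minimum. The factor $5$ in Proposition 3.2 holds with weights and in both classes. For comparison, the factor recorded in [5] for the unweighted undirected argument of [3] is $12$. Our argument uses the simplicity of the flow paths, which is no restriction for Theorem 1.1.

Lemma 2.1 holds in every directed graph, and acyclicity serves only to keep the paths into $v$ apart from the paths out of $v$. In a general directed graph these paths compete for arcs, so the proof does not address the conjecture of [2] that the gap is $O(\sqrt n)$ there as well.
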